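\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{An Eckart--Young Theorem for Regularized ReLU-based Matrix Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU-based matrix decomposition approximates a non-negative sparse matrix $M\in\R^{m\times n}$ by $\max(0,UV)$, where the factors have inner dimension $r$ and are usually regularized. We determine how well such a model can fit sparse data. Suppose that a Tikhonov, $l_1$ or other $l_p$ penalty allows the entries of $UV$ to have size $n^{\alpha}$, where $2/\alpha$ is not an integer. For fixed rank and row sparsity, the optimal error on tall matrices with random supports is asymptotically that of keeping the $s$ largest entries of each row, where $s=\lfloor (r-1)/(1+\lceil 2/\alpha\rceil)\rfloor$. A linear-time algorithm achieves this error for arbitrary supports. The error is therefore a staircase function of the regularization exponent, and $k$ nonzeros per row require rank exactly $k(1+\lceil2/\alpha\rceil)+1$. The same threshold governs the latent three-block model and exact decomposition. Without regularization, the formula holds with $s=\lfloor r/2\rfloor$. The main tool is a bound, with optimal exponent, on the number of index sets that a subspace can isolate using vectors of bounded size.
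\end{abstract}

\section{Introduction}

Approximating a data matrix by a matrix of small rank is a basic operation in data analysis. Its theory rests on the Eckart--Young theorem \cite{EY}: a model of rank $r$ keeps the $r$ largest singular values and loses the rest. For sparse matrices this is often a poor approximation, as the identity matrix shows.

For a non-negative sparse matrix $M\in\R^{m\times n}$, Saul \cite{Saul22} proposed the nonlinear matrix decomposition (NMD)
\[
M\approx\max(0,X),\qquad \operatorname{rank}(X)\le r,
\]
based on the rectified linear unit (ReLU). It reproduces an identity matrix of any size at rank three. Seraghiti et al.\ \cite{SAVPG} wrote $X=UV$ with $U\in\R^{m\times r}$ and $V\in\R^{r\times n}$, and Wang, Cui and Han \cite{WCH} added a Tikhonov term to stabilize the factors. Wang, Qu, Cui and Han \cite{WQCH} then allowed general regularizers and analyzed a Bregman algorithm for the resulting model. For the penalty
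\[
R(U,V):=\eta\big(\|U\|_p^p+\|V\|_p^p\big),\qquad \|U\|_p^p:=\sum_{i,j}|U_{ij}|^p,
\]
their model reads
\begin{equation}\label{latent}
\min_{U,V,W}\ \Phi(U,V,W):=\frac12\|W-UV\|_F^2+R(U,V)\quad\text{s.t.}\quad\max(0,W)=M .
\end{equation}
Here $p=2$ and $p=1$ give Tikhonov and $l_1$ regularization. Separate weights $\eta_1,\eta_2$ reduce to $\eta=\sqrt{\eta_1\eta_2}$ by rescaling the factors. The latent model \eqref{latent} is a surrogate for the least squares model
\begin{equation}\label{ls}
\min_{U,V}\ \Psi(U,V):=\frac12\|M-\max(0,UV)\|_F^2+R(U,V),
\end{equation}
and $\Psi\le\Phi$ because the ReLU function is $1$-Lipschitz.

The convergence theory in \cite{WQCH,GPS} concerns critical points. It leaves open the question that motivates these models: how much of a sparse matrix can a given rank represent, and how much of this survives regularization? The two aims conflict. Saul et al.\ \cite{SHBSH} observed that the standard rank-three representation of the $n\times n$ identity has nuclear norm of order $n^3$.

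Earlier results address exact representation. Alon, Frankl and R\"odl \cite{AFR} used polynomials to realize any sign pattern with $k$ positive entries per row at rank $2k+1$, and Chanpuriya et al.\ \cite{CMST} applied this idea to sparse networks. Saul et al.\ \cite{SHBSH} treated several structured matrices and bounded the rank from below by that of any positive submatrix. The closest quantitative results concern the sign pattern containing all $\binom nk$ supports, realized with margin $n^{-\alpha}$. Weller et al.\ \cite{WBNL} proved a packing bound that gives $r\ge k/\alpha$ asymptotically. Bangachev et al.\ \cite{BBKP} determined the order of the rank at the largest possible margin, and achieved margin $n^{-\alpha}$ at rank $O_\alpha(k^2)$. These results do not determine the approximation error. Table \ref{summary} gives a comparison.

\begin{table}[h]
\centering\small
\caption{Rank for $k$ nonzeros per row when entries of size $n^\alpha$ are allowed. The first three rows cover all supports at once. The last row refers to the data in Theorems \ref{main} and \ref{exact}.}\label{summary}
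\begin{tabular}{c|c|c|c}
\hline
Reference & Sufficient rank & Necessary rank & Optimal error\\\hline
\cite{AFR} (see \cite{BBKP}) & $2k+1$ if $\alpha>2k$ & -- & --\\\hline
\cite{WBNL} & -- & $k/\alpha$ & --\\\hline
\cite{BBKP} & $O_\alpha(k^2)$ & $\Omega(k/\alpha)$ & --\\\hline
This paper & $k(1+\lceil2/\alpha\rceil)+1$ & $k(1+\lceil2/\alpha\rceil)+1$ & for every $r$\\\hline
\end{tabular}
\end{table}

\textbf{Contribution.} Let $\cH_s(M)$ keep the $s$ largest entries in each row of $M$. We fix $k$ and $r$, let $n\to\infty$, and write $\eta=\sqrt{m/n}\,n^{-p\alpha/2}$ with $2/\alpha\notin\mathbb Z$.
\begin{itemize}
\item[(i)] \textbf{Optimal error:} For tall matrices with random supports of size $k$ and arbitrary values in $[0,1]$, every minimizer of \eqref{ls} satisfies
\begin{equation}\label{law}
\|M-\max(0,UV)\|_F^2=\|M-\cH_s(M)\|_F^2+o(m),\qquad s=\left\lfloor\frac{r-1}{1+\lceil2/\alpha\rceil}\right\rfloor .
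\end{equation}
We also obtain the exact rank thresholds for model \eqref{latent} and for exact decomposition, and the counterpart of \eqref{law} for $\eta=0$.
\item[(ii)] \textbf{Algorithm:} An interpolation algorithm achieves the error in \eqref{law} with $O(m+n)$ arithmetic operations, for every matrix with at most $k$ nonzeros per row.
\item[(iii)] \textbf{Lower bound:} Packing arguments give bounds that vary continuously with $\alpha$. We prove that the ceiling in \eqref{law} is unavoidable, so each stored entry costs a whole number of dimensions. The proof either eliminates one entry together with its dimensions, or passes to a finer scale at a controlled loss.
\end{itemize}

Section \ref{prelim} collects definitions and geometric lemmas, and Section \ref{algo} describes the algorithm. The counting theorem behind the lower bound is proved in Section \ref{lower}. Section \ref{errors} derives the optimal errors, and Section \ref{concl} concludes.

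\section{Preliminaries}\label{prelim}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(0,x)$. The largest absolute entry of a vector or matrix is denoted by $\|\cdot\|_\infty$, and $X_i$ is the $i$-th row of $X$. The letter $J$ denotes a finite index set. Constants never depend on $J$, $m$ or $n$. We use the standard volume bound: in a normed affine space of dimension $d$, a $\sigma$-separated set of diameter at most $D$ has at most $(1+2D/\sigma)^d$ points.

\begin{definition}
For $M\ge0$, the matrix $\cH_s(M)$ keeps the $s$ largest entries of each row, with ties broken arbitrarily, and is zero elsewhere. We put $e_s(M):=\|M-\cH_s(M)\|_F^2$.
\end{definition}

\begin{definition}
For $z,z'\in(0,\infty)^J$, let $\rho(z,z'):=\max_j\max\{z_j/z'_j,\,z'_j/z_j\}$. Thus $\log\rho$ is a metric.
\end{definition}

The first lemma is the classical maximal-volume choice of a basis.

\begin{lemma}\label{basis}
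Let $E\subset\R^J$ be a subspace of dimension $d\ge1$. There are $J_0\subset J$ with $|J_0|=d$ and vectors $v^{(j)}\in E\cap[-1,1]^J$ such that $x=\sum_{j\in J_0}x_jv^{(j)}$ for all $x\in E$. Hence $\|x\|_\infty\le\sum_{j\in J_0}|x_j|$, and the Euclidean norm $|x|:=(\sum_{j\in J_0}x_j^2)^{1/2}$ on $E$ is within a factor $\sqrt d$ of $\|x\|_\infty$.
\end{lemma}
\begin{proof}
Write a basis of $E$ as the rows of a matrix, and let $J_0$ index a $d\times d$ submatrix of largest absolute determinant. Multiply on the left by the inverse of this submatrix. By Cramer's rule, all resulting entries lie in $[-1,1]$.
\end{proof}

The exponent in part (ii) of the next lemma is the one familiar from polytope approximation \cite{Dudley,BI} and cap coverings \cite{AFM}. We give a direct proof based on Minty's parametrization of monotone sets \cite{Minty}.

\begin{lemma}\label{packing}
\begin{itemize}
\item[(i)] Let $Z$ be a set of positive vectors in an affine space of dimension $d$, with pairwise $\rho\ge2$. If $\rho(z,w)\le\Gamma$ for some positive $w$ and all $z\in Z$, then $|Z|\le(1+2\Gamma^2)^d$.
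\item[(ii)] Let $q\ge1$, $0<\theta\le1$, and let $E\subset\R^J$ be a subspace of dimension $d\le q+1$. If $Z\subset E\cap[\theta,2]^J$ has pairwise $\rho\ge\Gamma_0:=8q+9$, then
\[
|Z|\le C(q)\,\theta^{-(q-1)/2}\log^2(2/\theta).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Divide all vectors entrywise by $w$. They then lie in $[1/\Gamma,\Gamma]^J$ and are $1/\Gamma$-separated in $\|\cdot\|_\infty$. The volume bound applies.

(ii) Give $E$ the Euclidean structure of Lemma \ref{basis}. For $z\in Z$, apply that lemma again to the space $\{(y_j/z_j)_{j\in J}:y\in E\}$, and call the resulting index set $J_z$. Define $g_z\in E$ by $\langle g_z,y\rangle=\sum_{j\in J_z}y_j/z_j$ for $y\in E$. Then
\begin{equation}\label{gz}
\langle g_z,z\rangle=d,\qquad \langle g_z,z'\rangle\ge\max_j z'_j/z_j>0\quad(z'\in Z).
\end{equation}
We have $\theta\le|z|\le2\sqrt d$ and $1/2\le|g_z|\le d^{3/2}/\theta$. So $Z$ splits into $O(\log^2(2/\theta))$ classes of the form
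\[
a\le|z|<2a,\qquad b\le|g_z|<2b,
\]
where $1/4\le ab\le2d^2/\theta$. Fix one class and put $\sigma=(ab)^{-1/2}\le2$.

For distinct $z,z'$ in the class and $\lambda,\mu,\lambda',\mu'\in[1,2]$, the relations \eqref{gz} give
\[
\langle\lambda z-\lambda'z',\ \mu g_z-\mu'g_{z'}\rangle\le8d-\rho(z,z')\le-1 .
\]
Since $|v-w|^2\ge-4\langle v,w\rangle$, the sets
\[
\Pi_z:=\{\lambda z/a-\mu g_z/b:\ \lambda,\mu\in[1,2]\}
\]
have mutual distance at least $2\sigma$. They lie in the ball of radius $8$.

If $ab\le2d$, the volume bound shows that the class has $O(1)$ elements. Otherwise the cosine of the angle between $z$ and $g_z$ lies in $(0,1/2]$. Then $d\ge2$, and $\Pi_z$ is a parallelogram of area at least $\sqrt3/2$. The open $\sigma$-neighborhoods of these parallelograms are disjoint, lie in the ball of radius $10$, and have volume at least a constant times $\sigma^{d-2}$. The class therefore has $O(\sigma^{-(d-2)})=O(\theta^{-(q-1)/2})$ elements.
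\end{proof}

\begin{lemma}\label{piercing}
Let $A\subset\R^J$ be an affine space of dimension $d\ge q+1$, and let $\theta,t>0$. There is a collection of at most $C(d,\theta)$ affine subspaces of $A$, each of dimension $d-q-1$, with the following property. For every $Y\subset A\cap[-t,t]^J$, either all points of $Y$ are within $\|\cdot\|_\infty$-distance $\theta t$ of one affine space of dimension at most $q$, or $\operatorname{conv}Y$ meets a member of the collection.
\end{lemma}
\begin{proof}
By scaling we may take $t=1$. Choose $J_0$ by Lemma \ref{basis} for the direction space of $A$. The restriction $x\mapsto x_{J_0}$ is an affine bijection from $A$ to $\R^d$, and $\|x_{J_0}-x'_{J_0}\|_2\ge\|x-x'\|_\infty/\sqrt d$.

If the first alternative fails, we can choose $q+2$ points of $Y$ successively, each at distance greater than $\theta$ from the affine hull of its predecessors. Their restrictions span a simplex of $(q+1)$-volume at least $(\theta/\sqrt d)^{q+1}/(q+1)!$. By the Cauchy--Binet formula, its projection onto some set $I\subset J_0$ of $q+1$ coordinates has at least $2^{-d}$ times this volume. The projection is a simplex in $[-1,1]^I$, so its surface area is bounded and its inradius is bounded below in terms of $d$ and $\theta$. It therefore contains a point $w$ of a fixed finite grid. The subspaces $\{x\in A:x_I=w\}$, over all $I$ and all grid points $w$, form the required collection.
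\end{proof}

\section{Algorithm}\label{algo}

The construction in \cite{AFR} places the columns on a moment curve and forces a polynomial to touch zero at the support of each row. Neighboring columns are then at distance $1/n$, which leads to large coefficients. We place the columns on a $q$-dimensional grid of spacing about $n^{-1/q}$ instead. For $\tau\in\R$ and $y\in\R^{q-1}$, define
\[
\phi(\tau,y):=\big(1,\tau,\dots,\tau^{2s-1},\ \ y,\tau y,\dots,\tau^{s-1}y,\ \ \tau^{2s}+\|y\|_2^2\big)\in\R^{s(q+1)+1}.
\]
When $q=1$, the variable $y$ is absent. A coloring of the columns keeps the interpolation nodes apart.

\begin{algorithm}[ht]
\caption{Interpolation algorithm for ReLU-NMD}\label{alg}
\textbf{Input:} $M\in[0,1]^{m\times n}$, integers $s,q\ge1$, and a coloring $\chi:[n]\to[T]$.\\
\textbf{Initialization:} Let $N=\lceil n^{1/q}\rceil$, $G=\{0,\frac1N,\dots,\frac{N-1}N\}$ and $\Lambda=s(2T+s+1)^{s-1}$. Choose distinct points $(g_j,y_j)\in G\times G^{q-1}$ for $j\in[n]$. Put $\tau_j=2\chi(j)+g_j$, and let column $j$ of $V$ be $\phi(\tau_j,y_j)$.
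\begin{algorithmic}[1]
\For{$i=1,\dots,m$}
\State Let $S$ be the support of row $i$ of $\cH_s(M)$. If two elements of $S$ have the same color, set $U_i=0$ and skip this row.
\State List the triples $(\tau_j,y_j,M_{ij})$, $j\in S$, as $(\sigma_l,w_l,a_l)$, $l\le|S|$. For $|S|<l\le s$, put $(\sigma_l,w_l,a_l)=(-l,0,0)$.
\State Compute the polynomials $a$ and $w$ of degree less than $s$ with $a(\sigma_l)=a_l$ and $w(\sigma_l)=w_l$.
\State With $P(\tau,y)=\|y-w(\tau)\|_2^2+\prod_{l=1}^s(\tau-\sigma_l)^2$, define $U_i$ by
\[
U_i\,\phi(\tau,y)=a(\tau)-4^s\Lambda N^2P(\tau,y).
\]
\EndFor
\end{algorithmic}
\textbf{Output:} $U,V$.
\end{algorithm}

\begin{proposition}\label{construction}
Algorithm \ref{alg} is well defined, and $\max(0,UV)$ agrees with $\cH_s(M)$ in every row that is not skipped. Moreover,
\[
\|U\|_\infty\|V\|_\infty\le C(s,q)\,T^{5s}n^{2/q}.
\]
\end{proposition}
\begin{proof}
Consider a row that is not skipped. Its nodes $\sigma_l$ are $1$-separated and lie in $[-s,2T+1]$. By the Lagrange formula, the coefficients of $a$ and $w$ are $O(T^{s-1})$, and $|a(\tau_j)|\le\Lambda$ for all $j$. In the expansion of $P$, the terms $\tau^{2s}$ and $\|y\|_2^2$ both have coefficient one, and every other term is a multiple of a coordinate of $\phi$. So $U_i$ exists and has entries $O(T^{3s}N^2)$. The entries of $V$ are $O(T^{2s})$.

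For $j\in S$ we have $P(\tau_j,y_j)=0$, so $(UV)_{ij}=M_{ij}$. Now let $j\notin S$. If $\tau_j=\sigma_l$ for some $l$, then $y_j\ne w_l$ because the grid points are distinct, and $P(\tau_j,y_j)\ge N^{-2}$. Otherwise $\tau_j$ is at distance at least $1/N$ from the nearest node and at least $1/2$ from the others. In both cases $P(\tau_j,y_j)\ge4^{-s}N^{-2}$, which gives $(UV)_{ij}\le0$.
\end{proof}

\begin{remark}
For fixed $s$, $q$ and row sparsity, with $M$ stored in sparse form, Algorithm \ref{alg} uses $O(m+n)$ arithmetic operations. The cost $q+1$ per entry accounts for one value and $q$ tangency conditions. Similar counts occur for neighborly embeddings of manifolds \cite{KW}. The next section shows that this cost is necessary even when the columns of $V$ have no smooth structure.
\end{remark}

\section{Lower bound analysis}\label{lower}

In this section we bound the number of supports that a subspace can represent.

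\begin{definition}
Let $t\ge1$ and $0<c\le1$. A vector $x\in\R^J$ is a $(t,c)$-witness of a set $S\subset J$ if
\[
\|x\|_\infty\le t,\qquad x_j\ge c\ \text{ for } j\in S,\qquad \sum_{j\notin S}(x_j)_+^2\le1 .
\]
\end{definition}

The witnesses of a given set form a convex set.

\begin{theorem}\label{count}
(Number of representable supports) Let $h,q\ge1$ be integers, $0<c\le1$ and $\delta>0$. There is a constant $C=C(h,q,c,\delta)$ with the following property. For every subspace $E\subset\R^n$ with $\dim E\le h(q+1)$ and every $t\ge1$, at most
\[
C\,n^{h-1}\,t^{(q-1)/2+\delta}
\]
subsets of $[n]$ of size $h$ have a $(t,c)$-witness in $E$.
\end{theorem}

We prove a stronger statement that is suited to induction. Let $J$ be the disjoint union of $J_1,\dots,J_h$. We identify a tuple in $J_1\times\dots\times J_h$ with the set of its coordinates. A \emph{line in direction $l$} consists of all tuples with prescribed coordinates outside position $l$.

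\begin{definition}
A family $\cF$ of tuples is $N$-thin if $\cF=\cF_1\cup\dots\cup\cF_h$, where every line in direction $l$ contains at most $N$ members of $\cF_l$.
\end{definition}

An $N$-thin family has at most $hN|J|^{h-1}$ members, and its subfamilies are $N$-thin. We use three further properties.
\begin{itemize}
\item[(T1)] The union of an $N$-thin family and an $N'$-thin family is $(N+N')$-thin.
\item[(T2)] If deleting coordinate $l$ maps $\cF$ into an $N$-thin family of $(h-1)$-tuples, then $\cF$ is $N$-thin.
\item[(T3)] If $\cF$ is partitioned into $N$-thin classes and every line meets at most $D$ classes, then $\cF$ is $DN$-thin.
\end{itemize}
For (T1) and (T3), take the union of the parts in each direction. For (T2), take preimages of the parts, noting that the deletion is injective on lines in the other directions.

The broad and narrow alternatives in the next proof follow the pattern of induction on scales used by Bourgain and Guth \cite{BG} in harmonic analysis.

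\begin{proposition}\label{thin}
Fix $q\ge1$, $0<c\le1$ and $\gamma>(q-1)/2$. For each $h\ge1$ there is a constant $B_h$ such that the following holds for all $J_1,\dots,J_h$ and all $t\ge1$. If $A\subset\R^J$ is an affine space with $\dim A<h(q+1)$, then the family $\cF$ of tuples having a $(t,c)$-witness in $A$ is $B_ht^\gamma$-thin.
\end{proposition}
\begin{proof}
We use induction on $h$ and, for fixed $h$, on $\lceil\log_2t\rceil$. Put $d=h(q+1)$. With the constants of Lemma \ref{packing}, let
\[
D(\theta):=(1+32\Gamma_0^2)^d\,C(q)\,\theta^{-(q-1)/2}\log^2(2/\theta).
\]
Since $\gamma>(q-1)/2$, we can fix $\theta\in(0,1/18)$, depending only on $h,q,\gamma$, such that
\begin{equation}\label{theta}
D(\theta)(9\theta)^\gamma\le\tfrac12 .
\end{equation}
The constants $C_1,C_2$ below depend only on $h,q,c,\theta$. Choose a witness $x^S\in A$ for every $S\in\cF$. We cover $\cF$ by three families.

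\textbf{Large tuples.} Let $J^*$ be the set of indices $j$ such that $x^S_j\ge c\theta t$ for some $S\in\cF$. Call a tuple \emph{large} if it meets $J^*$. A maximal $(c\theta t/2)$-separated set of the chosen witnesses, in $\|\cdot\|_\infty$, has at most $(1+8/(c\theta))^d$ members. For each $j\in J^*$, one of these members has $j$-th entry at least $c\theta t/2\ge c\theta/2$. A witness has at most $h+4/(c\theta)^2$ such entries. Hence $|J^*|\le C_1$.

Assigning each large tuple to a direction in which its coordinate belongs to $J^*$ shows that the large tuples form a $C_1$-thin family. If $t\le1/\theta$, then every tuple is large. This starts the induction on $t$, and we now assume $t>1/\theta$.

\textbf{Tuples on a broad line.} Call a line \emph{narrow} if the witnesses $x^S$ of the members of $\cF$ on it are all within $\|\cdot\|_\infty$-distance $\theta t$ of one affine space of dimension at most $q$. Otherwise call it \emph{broad}. If $\dim A\le q$, and in particular if $h=1$, there are no broad lines. In the remaining case, take the at most $C_2$ subspaces $A'$ provided by Lemma \ref{piercing}. They satisfy
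\[
\dim A'=\dim A-q-1<(h-1)(q+1).
\]

Let $S\in\cF$ lie on a broad line in direction $l$, and let $S'$ be $S$ with coordinate $l$ deleted. A convex combination $x$ of the witnesses on this line belongs to one of the spaces $A'$. After restriction to $J\setminus J_l$, each of these vectors is a $(t,c)$-witness of $S'$. By convexity, so is $x$.

For fixed $l$ and $A'$, apply the induction hypothesis for $h-1$ to the restriction of $A'$ to $J\setminus J_l$. It shows that the tuples $S'$ arising in this way form a $B_{h-1}t^\gamma$-thin family. By (T2) and (T1), the members of $\cF$ on broad lines form an $hC_2B_{h-1}t^\gamma$-thin family. This also holds for $h=1$ if we put $B_0=0$.

\textbf{The remaining tuples.} Let $\cF^0$ consist of the members of $\cF$ that are not large and lie only on narrow lines. For $S\in\cF^0$, all entries of $x^S$ are at most $\theta t$, since the entries outside $S$ are at most $1$. With $\mathbf 1$ the all-ones vector, it follows that
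\begin{equation}\label{zS}
z^S:=3\theta\mathbf 1-x^S/t\in[2\theta,1+3\theta]^J,\qquad z^S_j\le3\theta\ \text{ for }j\in S .
\end{equation}
Choose a maximal subset of $\{z^S:S\in\cF^0\}$ with pairwise $\rho\ge2$, and call its elements centers. Assign each $S\in\cF^0$ to a center $w$ with $\rho(z^S,w)\le2$. This partitions $\cF^0$ into classes.

We first show that every line meets at most $D(\theta)$ classes. A line that meets $\cF^0$ is narrow. For the tuples $S\in\cF^0$ on it, there are therefore vectors $\tilde z^S$ in a common affine space of dimension at most $q$ with $\|\tilde z^S-z^S\|_\infty\le\theta$. They span a subspace of dimension at most $q+1$. By \eqref{zS},
\[
\tilde z^S\in[\theta,2]^J,\qquad \rho(\tilde z^S,z^S)\le2 .
\]
Let $Z$ be a maximal subset of these vectors with pairwise $\rho\ge\Gamma_0$. Lemma \ref{packing}(ii) bounds $|Z|$. The center $w$ of any class that meets the line satisfies $\rho(w,z)\le4\Gamma_0$ for some $z\in Z$. All centers lie in an affine space of dimension less than $d$, so by Lemma \ref{packing}(i) each $z$ accounts for at most $(1+32\Gamma_0^2)^d$ of them. This proves the claim.

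Next we show that each class is an instance of the proposition with a smaller value of $t$. Let $J'$ be the union of the tuples in a class. Take $S$ in this class and $j\in J'$, and choose a member $\hat S$ of the class that contains $j$. Then \eqref{zS} gives
\[
z^S_j\le4z^{\hat S}_j\le12\theta,\qquad\text{that is,}\qquad x^S_j\ge-9\theta t .
\]
Hence the restriction of $x^S$ to $J'$ is a $(9\theta t,c)$-witness of $S$ in the restriction of $A$ to $J'$. Since $1\le9\theta t\le t/2$, the induction on $t$ shows that the class is $B_h(9\theta t)^\gamma$-thin. By (T3) and \eqref{theta}, the family $\cF^0$ is $\frac12B_ht^\gamma$-thin.

Adding the three bounds, we find that $\cF$ is $(C_1+hC_2B_{h-1}+\frac12B_h)t^\gamma$-thin. The choice $B_h=2(C_1+hC_2B_{h-1})$ closes both inductions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Assign the indices independently and uniformly to parts $J_1,\dots,J_h$. A given set of size $h$ has one element in each part with probability $h!/h^h$. It therefore suffices to count the tuples with a witness for each fixed partition.

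Let $d=\dim E\ge1$, and take $J_0$ from Lemma \ref{basis}. Every witness $x\in E$ has an index $j\in J_0$ with $c/d\le|x_j|\le t$. Multiplying $x$ by a factor in $(1/2,1]$, we obtain a $(t,c/2)$-witness with $x_j=\pm2^a$, where $a$ is an integer and $c/(2d)\le2^a\le t$. These equations define $O(\log 2t)$ affine subspaces of $E$ of dimension $d-1<h(q+1)$. Apply Proposition \ref{thin} to each of them with $\gamma=(q-1+\delta)/2$, and absorb the logarithm into $t^{\delta/2}$.
\end{proof}

\section{Closed-form optimal errors}\label{errors}

We now combine the two preceding sections. The first assumption sets the scale of the penalty. The second is used only for lower bounds and for Theorem \ref{exact}.

\begin{assumption}\label{A1}
The integers $k,r\ge1$ and the reals $p,\alpha>0$ are fixed, and $2/\alpha\notin\mathbb Z$. As $n\to\infty$ with $m=m(n)$, the weight is $\eta=\sqrt{m/n}\;n^{-p\alpha/2+o(1)}$. We put
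\[
q:=\lceil2/\alpha\rceil,\qquad s:=\lfloor(r-1)/(q+1)\rfloor .
\]
\end{assumption}

\begin{assumption}\label{A2}
We have $m/n\to\infty$. The supports $\Omega_1,\dots,\Omega_m$ are independent random subsets of $[n]$ of size $k$. For a fixed $L\ge1$, they satisfy $\Pr(\Omega_i=S)\le L/\binom nk$ for all $i$ and $S$.
\end{assumption}

We call $M\in[0,1]^{m\times n}$ \emph{admissible} if row $i$ vanishes outside $\Omega_i$ for every $i$. Its values may depend on all the supports. A statement with error $o(m)$ holds \emph{with high probability} if, for every fixed $\varepsilon>0$, it holds with error at most $\varepsilon m$ with probability tending to one.

\begin{lemma}\label{union}
Suppose that Assumption \ref{A2} holds, and fix $h\ge1$ and $C,\zeta,\varepsilon>0$. Consider a deterministic collection of at most $n^{Cn}$ families, each consisting of at most $Cn^{h-\zeta}$ subsets of $[n]$ of size $h$. With probability tending to one, for every family in the collection, at most $\varepsilon m$ of the supports contain a member of that family.
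\end{lemma}
\begin{proof}
A support contains a given set of size $h$ with probability at most $L(k/n)^h$. For large $n$, it thus contains a member of a given family with probability at most $n^{-\zeta/2}$. The failure probability is at most $n^{Cn}\,2^m\,n^{-\zeta\varepsilon m/2}$, which tends to zero because $m/n\to\infty$.
\end{proof}

\begin{proposition}\label{rows}
Suppose that Assumption \ref{A2} holds. Fix integers $h,q,r\ge1$ and reals $\beta,\varepsilon>0$ and $0<c\le1$, with $r\le h(q+1)$ and $\beta(q-1)<2$. With probability tending to one, every $X\in\R^{m\times n}$ with $\operatorname{rank}(X)\le r$ and $\|X\|_\infty\le n^\beta$ has at most $\varepsilon m$ rows $i$ such that
\begin{equation}\label{goodrow}
\|(X_i)_+\|_2\le1\quad\text{and}\quad|\{j\in\Omega_i:X_{ij}\ge c\}|\ge h .
\end{equation}
\end{proposition}
\begin{proof}
By Lemma \ref{basis} we can write $X=UV$ with inner dimension $r$, $\|U\|_\infty\le n^\beta$ and $\|V\|_\infty\le1$. Round the entries of $V$ toward zero to multiples of $n^{-\beta-1}$, and call the result $\tilde V$. There are at most $(3n^{\beta+1})^{rn}$ possible matrices $\tilde V$, and $\|U\tilde V-X\|_\infty\le r/n$.

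If row $i$ satisfies \eqref{goodrow} and $n$ is large, then $\frac12U_i\tilde V$ is an $(n^\beta,c/4)$-witness of a subset of $\Omega_i$ of size $h$. Choose $\delta>0$ such that $\zeta:=1-\beta((q-1)/2+\delta)$ is positive. By Theorem \ref{count}, only $O(n^{h-\zeta})$ sets of size $h$ have such a witness in the row space of a given $\tilde V$. Lemma \ref{union} finishes the proof.
\end{proof}

\begin{theorem}\label{main}
(Optimal error of regularized ReLU-NMD) Suppose that Assumption \ref{A1} holds.
\begin{itemize}
\item[(i)] Uniformly over all $M\in[0,1]^{m\times n}$ with at most $k$ nonzeros per row,
\[
\min\Psi\le\tfrac12e_s(M)+o(m).
\]
If $s\ge k$, then also $\min\Phi=o(m)$.
\item[(ii)] Let Assumption \ref{A2} hold as well, and fix $B>0$. With high probability, all admissible $M$ and all factors with $R(U,V)\le Bm$ satisfy
\[
\|M-\max(0,UV)\|_F^2\ge e_s(M)-o(m).
\]
\item[(iii)] Under both assumptions, with high probability, every admissible $M$ satisfies $\min\Psi=\frac12e_s(M)+o(m)$, and every minimizer of $\Psi$ satisfies \eqref{law}.
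\end{itemize}
\end{theorem}
\begin{proof}
(i) If $s=0$, take $U=0$ and $V=0$. Otherwise color the columns independently and uniformly with $T=\lceil\log n\rceil$ colors, and run Algorithm \ref{alg}. Its inner dimension is at most $r$, and we pad the factors with zeros. A row is skipped with probability at most $k^2/T$, so some coloring skips at most $k^2m/T$ rows. Each skipped row contributes at most $k$ to the squared error. By Proposition \ref{construction}, the squared error is at most $e_s(M)+o(m)$.

If $U=0$, replace $V$ by $0$. Otherwise rescale the factors, keeping their product, so that $m\|U\|_\infty^p=n\|V\|_\infty^p$. Since $2/q<\alpha$,
\[
R(U,V)\le2r\eta\sqrt{mn}\,\big(\|U\|_\infty\|V\|_\infty\big)^{p/2}\le m\,n^{p(2/q-\alpha)/2+o(1)}=o(m).
\]
If $s\ge k$, set $W_i=M_i$ in the skipped rows and $W_i=U_iV$ in the others. Then $\max(0,W)=M$ and $\Phi(U,V,W)=o(m)$.

(ii) Fix $\varepsilon\in(0,1)$. Since $q-1<2/\alpha$, there is $\beta>\alpha$ with $\beta(q-1)<2$. Call a row of $U$ heavy if the sum of the $p$-th powers of its absolute entries exceeds $B/(\varepsilon\eta)$. Call a column of $V$ heavy if the corresponding sum exceeds $Bm/(\varepsilon\eta n)$. As $R(U,V)\le Bm$, there are at most $\varepsilon m$ heavy rows and at most $\varepsilon n$ heavy columns.

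Let $X=UV$, and obtain $X'$ by setting these rows and columns of $X$ to zero. Then $\operatorname{rank}(X')\le r$, and for large $n$,
\[
\|X'\|_\infty\le r\left(\frac{B^2m}{\varepsilon^2\eta^2n}\right)^{1/p}=n^{\alpha+o(1)}\le n^\beta .
\]

A support meets a fixed set of at most $\varepsilon n$ columns with probability at most $Lk\varepsilon$. By Hoeffding's inequality and a union bound, every such set meets at most $(Lk+1)\varepsilon m$ supports, except with probability $2^ne^{-2\varepsilon^2m}\to0$.

The definition of $s$ gives $r\le(s+1)(q+1)$. We may thus apply Proposition \ref{rows} to $X'/(2\sqrt k)$, with $h=s+1$ and $c=\varepsilon/(2\sqrt k)$. Discard the rows counted there, the heavy rows, and the rows whose supports meet a heavy column. At most $(Lk+3)\varepsilon m$ rows are discarded. In every other row, $X$ and $X'$ agree on $\Omega_i$, and $\|(X'_i)_+\|_2\le\|(X_i)_+\|_2$. Hence
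\begin{equation}\label{alt}
\|(X_i)_+\|_2>2\sqrt k\qquad\text{or}\qquad|\{j\in\Omega_i:X_{ij}\ge\varepsilon\}|\le s .
\end{equation}
In the first case the squared error of the row exceeds $k$, because $\|M_i\|_2\le\sqrt k$. In the second case, $(M_{ij}-(X_{ij})_+)^2\ge M_{ij}^2-2\varepsilon$ for all but at most $s$ indices $j\in\Omega_i$. So \eqref{alt} implies
\begin{equation}\label{rowerr}
\|M_i-(X_i)_+\|_2^2\ge e_s(M_i)-2k\varepsilon .
\end{equation}
Each discarded row has $e_s(M_i)\le k$. Summing over the rows, we obtain
\[
\|M-\max(0,X)\|_F^2\ge e_s(M)-k(Lk+5)\varepsilon m .
\]
The events used depend only on the supports, and $\varepsilon$ is arbitrary.

(iii) A minimizer satisfies $R(U,V)\le\Psi(0,0)\le km/2$. The assertions follow from (i) and (ii).
\end{proof}

\begin{corollary}\label{threshold}
(Sharp threshold for model \eqref{latent}) Suppose that Assumptions \ref{A1} and \ref{A2} hold, and let $M$ be the binary matrix with supports $\Omega_i$. If $r\ge k(q+1)+1$, every minimizer of \eqref{latent} has relative squared error
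\[
\|M-\max(0,UV)\|_F^2\,/\,\|M\|_F^2=o(1).
\]
If $r\le k(q+1)$, then $s<k$. In that case, with high probability, this ratio is at least $1-s/k-o(1)$ at every feasible point with $\Phi\le\frac12\|M\|_F^2$, and in particular at every minimizer.
\end{corollary}
\begin{proof}
We have $\|M\|_F^2=km$ and $e_s(M)=(k-s)_+m$. The first claim follows from Theorem \ref{main}(i) and $\Psi\le\Phi$. The second follows from Theorem \ref{main}(ii) with $B=k/2$, since $\Phi(0,0,M)=\frac12\|M\|_F^2$.
\end{proof}

\begin{remark}
All ranks from $k(q+1)+1$ to $k(q+2)$ have the same critical exponent $\alpha=2/q$. The bound in Theorem \ref{main}(i) is also optimal in the worst case over square matrices. To see this, take $m=\lceil n\log n\rceil$ in part (iii) and append $m-n$ zero columns, which changes the normalization of $\eta$ only by a factor $n^{o(1)}$.
\end{remark}

The same rank is needed for decomposition without error.

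\begin{theorem}\label{exact}
(Exact decomposition) Suppose that Assumption \ref{A2} holds with $m\le n^{1+o(1)}$. Fix $0<c\le1$ and $\alpha>0$ with $2/\alpha\notin\mathbb Z$. With probability tending to one, every admissible $M$ whose entries on the supports are at least $c$ satisfies
\[
\min\big\{\operatorname{rank}(X):\ \max(0,X)=M,\ \|X\|_\infty\le n^\alpha\big\}=k\big(1+\lceil2/\alpha\rceil\big)+1 .
\]
\end{theorem}
\begin{proof}
Let $q=\lceil2/\alpha\rceil$. The number of supports containing a given column is a sum of independent indicators with mean at most $Lkm/n$. By the Chernoff bound, the largest such number $\Delta$ is $O(m/n+\log n)=n^{o(1)}$ with probability tending to one. Each column shares a support with at most $(k-1)\Delta$ others. A greedy coloring with $T=k\Delta$ colors therefore makes Algorithm \ref{alg} skip no row. With $s=k$, Proposition \ref{construction} gives an exact decomposition of rank at most $k(q+1)+1$. Its entries have size at most $n^{2/q+o(1)}\le n^\alpha$.

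If a feasible $X$ had rank at most $k(q+1)$, then all $m$ rows of $X/\sqrt k$ would satisfy \eqref{goodrow} with $h=k$ and threshold $c/\sqrt k$. Proposition \ref{rows} with $\beta=\alpha$ and $\varepsilon=1/2$ excludes this.
\end{proof}

Finally, we remove the penalty. We use two known facts about $n$ labeled points in general position in $\R^r$, for fixed $r$ and $b$. Halfspaces cut off $O(n^{\lfloor r/2\rfloor})$ subsets of size at most $b$ \cite{CS}. The family of subsets cut off by halfspaces is determined by the order type of the points, and there are $n^{O(n)}$ order types \cite{GP}.

\begin{theorem}\label{unreg}
(Optimal error without regularization) Fix $k,r\ge1$ and let $s=\lfloor r/2\rfloor$. Every $M\in[0,1]^{m\times n}$ satisfies
\[
\inf_{\operatorname{rank}(X)\le r}\|M-\max(0,X)\|_F^2\le e_s(M).
\]
Under Assumption \ref{A2}, with high probability, the infimum is at least $e_s(M)-o(m)$ for every admissible $M$.
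\end{theorem}
\begin{proof}
Let $K\ge2$ and $\tau_j=K^j$. Zero rows of $\cH_s(M)$ are represented by zero. Consider a row with nonzero entries $a_1,\dots,a_u$ in columns $j_1<\dots<j_u$, where $1\le u\le s$. Put $\omega_l(\tau)=\tau/\tau_{j_l}-1$ and
\[
Q=\omega_1\prod_{l=2}^u\omega_l^2,\qquad
f=\sum_{l=1}^ua_l\frac{\tau_{j_1}}{\tau_{j_l}}\prod_{l'\ne l}\frac{\omega_{l'}}{\omega_{l'}(\tau_{j_l})},\qquad
x(\tau)=\frac{\tau}{\tau_{j_1}}\big(f(\tau)-s4^sQ(\tau)\big).
\]
The polynomial $x$ lies in the span of $\tau,\dots,\tau^{2s}$. The rows $(x(\tau_j))_{j\in[n]}$ therefore form a matrix $X$ of rank at most $2s$, and $x(\tau_{j_l})=a_l$.

At any other column $j$, we have $|\omega_l(\tau_j)|\ge1/2$ for all $l$. The denominators in $f$ obey the same bound, so $|f(\tau_j)|\le s4^s|Q(\tau_j)|$. If $j>j_1$, then $Q(\tau_j)>0$ and hence $x(\tau_j)\le0$. If $j<j_1$, then $|Q(\tau_j)|\le1$ and hence $|x(\tau_j)|\le2s4^s/K$. Thus $\max(0,X)\to\cH_s(M)$ as $K\to\infty$.

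For the lower bound, continuity allows us to assume that $X=UV$ and that the columns of $V$ are in general position. Fix $\varepsilon\in(0,1)$. If $\|(X_i)_+\|_2\le2\sqrt k$, the set $\{j:X_{ij}\ge\varepsilon\}$ has at most $4k/\varepsilon^2$ elements and is cut off by a halfspace. For each order type, all such sets together contain $O(n^s)$ subsets of size $s+1$. By Lemma \ref{union} with $h=s+1$ and $\zeta=1$, all but $\varepsilon m$ rows satisfy \eqref{alt}. Summing \eqref{rowerr} gives a squared error of at least $e_s(M)-3k\varepsilon m$.
\end{proof}

Table \ref{cases} lists the first steps of the staircase.

\begin{table}[h]
\centering\small
\caption{Limits for model \eqref{ls} on binary data under Assumption \ref{A2}. The last column is the relative squared error for $k=10$ and $r=30$.}\label{cases}
\begin{tabular}{c|c|c|c}
\hline
Regularization & Entries $s$ per row & Least rank for vanishing error & Example\\\hline
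$\eta=0$ & $\lfloor r/2\rfloor$ & $2k$ & $0$\\\hline
$\alpha>2$ & $\lfloor(r-1)/2\rfloor$ & $2k+1$ & $0$\\\hline
$1<\alpha<2$ & $\lfloor(r-1)/3\rfloor$ & $3k+1$ & $0.1$\\\hline
$2/3<\alpha<1$ & $\lfloor(r-1)/4\rfloor$ & $4k+1$ & $0.3$\\\hline
$1/2<\alpha<2/3$ & $\lfloor(r-1)/5\rfloor$ & $5k+1$ & $0.5$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{concl}

We determined the relation between sparsity, rank and regularization in ReLU-based matrix decomposition. On tall matrices with random supports, the optimal error is that of row-wise hard thresholding, and each retained entry costs $1+\lceil2/\alpha\rceil$ dimensions. A linear-time construction achieves this error for all supports. An asymptotically smaller error therefore requires structure in the supports or a bounded ratio $m/n$.

The results hold for fixed $k$ and $r$, and the constants in the proofs grow quickly with $r$. Three cases remain open: the transition at $\alpha=2/q$, the optimal error for typical square matrices, and the exact optimal value of the latent model \eqref{latent} below its threshold.

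\end{document}
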